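# Power Mean Estimation in Stochastic Monte-Carlo Tree Search: Finite Variance Suffices, and the Exact Order of the Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic-Power-UCT (Dam, Maillard and Kaufmann, 2024) is a Monte-Carlo Tree Search algorithm with a polynomial exploration bonus and power mean backups. For bounded rewards, its root estimate is known to converge at rate $n^{-1/2}$ and to concentrate polynomially. We prove an error bound that holds for every sequence of simulator answers, and derive three sharp results for the unchanged algorithm on a tree of depth $H$.

The mean absolute error is $O(n^{-1/2})$ as soon as the nonnegative rewards have finite variance, and this condition cannot be weakened. For bounded rewards, an error $\varepsilon$ has probability at most $K\exp(-c\min\{n\varepsilon^2,(n\varepsilon)^{2^{-H}}\})$. If an adversary corrupts $B$ simulator answers, the expected error is $O(n^{-1/2}+B^{2^H}/n)$. One instance matches both of the last two bounds.

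Finally, a bonus that uses the budget $n$ raises the tail exponent from $2^{-H}$ to any number below $1/2$. No sampling rule with a power mean estimate and bias $O(n^{-1/2})$ can exceed $1/2$.

## 1 Introduction

Monte-Carlo Tree Search (MCTS) plans by simulating trajectories and treating each node of a search tree as a bandit problem. The standard algorithm, UCT (Kocsis and Szepesvári, 2006), is hard to analyze because the payoffs seen by a node drift while its descendants learn. Shah, Xie and Xu (2022) dealt with this drift by using a polynomial bonus, and proved that polynomial concentration passes from children to parents.

Dam, Maillard and Kaufmann (2024) extended that argument to power mean backups in stochastic MDPs. Their main theorem bounds the bias of the root estimate by $O(n^{-1/2})$. It assumes bounded rewards, unique optimal actions and a gap-dependent exploration constant $C$, and it restricts the power $p$. The strongest later result that we know is due to Tran, Mai, Ta and Dam (2026). They bound the mean absolute error by $O(n^{-1/2})$ for every finite $p$ and every $C>0$, on search graphs as well as trees. Their rewards are still bounded and their tails are still polynomial. In both papers the concentration exponent shrinks at each level, so the induction needs moments of exponentially high order in $H$ at the leaves.

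This paper shows that such moments are unnecessary and finds the true order of the tail. All results allow any $p\in[1,\infty)$, any $C>0$ and ties between optimal actions. Stated for the usual bonus $Ct^{1/4}/k^{1/2}$, the *contributions* are these.

(i) **Minimal moments.** Finite means give almost sure convergence, and finite variances give mean absolute error $O(n^{-1/2})$. These are exactly the conditions that an ordinary sample mean needs. We also obtain the optimal exponent under a moment of order $q<2$ (Theorem 3).

(ii) **Exact tail and exact cost of corruption.** For bounded rewards, overestimation is sub-Gaussian. Underestimation by $\varepsilon$ has log-probability of order $-\min\{n\varepsilon^2,(n\varepsilon)^{2^{-H}}\}$ in the worst case. The worst-case cost of $B$ corruptions is of order $\min\{1,B^{2^H}/n\}$ (Theorems 4 and 5).

(iii) **A depth-free exponent.** With a known budget, a different bonus keeps the rate $n^{-1/2}$, has tail exponent $1/2-\delta$, and tolerates $n^{1/2-\delta}$ corruptions. The tail exponent $1/2$ cannot be exceeded (Theorem 6).

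The proofs treat the two signs of the error separately. A counting argument shows that overestimates grow by only a constant factor per level. Underestimates compound with depth, but the part that compounds depends only on lower deviations of the rewards. These are exponentially unlikely for any nonnegative variable with a finite mean.

Several ideas come from earlier work. Cowan and Katehakis (2015) analyze inflated sample mean policies for bandits along sample paths. Auger, Couëtoux and Teytaud (2013) prove stretched-exponential bounds for a polynomial UCT with progressive widening, at accuracy rates that deteriorate with depth. Simchi-Levi, Zheng and Zhu (2023) determine the trade-off between expected regret and regret tails in bandits, including the benefit of a known budget. The converse in Theorem 6 is a version of their trade-off.

Our hard instance is a noisy form of the chain of Coquelin and Munos (2007), revisited by Orseau and Munos (2024). The corruption budget follows Lykouris, Mirrokni and Paes Leme (2018). Heavy-tailed bandits are usually handled by changing the estimator (Bubeck, Cesa-Bianchi and Lugosi, 2013), which we do not do.

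## 2 Setting

**Markov Decision Process.** The discount factor is $\gamma\in(0,1]$. A state has at most $A$ actions, and a state–action pair has at most $M$ successors. Rewards are nonnegative, as the power mean requires, and have finite means. They are bounded only where we say so.

**Monte-Carlo Tree Search.** The MDP is unrolled from $s_0$ into a tree of depth $H\ge1$. As in the analysis of Dam et al. (2024), every trajectory reaches depth $H$. There a playout returns a nonnegative random evaluation, which we count among the rewards. Earlier terminal states are extended by a single action with reward zero.

At a leaf, $V(s)$ is the mean playout. Elsewhere,
$$Q(s,a)=\mathbb E[R+\gamma V(S)],\qquad V(s)=\max_aQ(s,a),$$
where $(R,S)$ is the reward and successor of $(s,a)$. These are the targets $\widetilde V,\widetilde Q$ of Dam et al. We assume $V(s_0)>0$, since otherwise all rewards vanish. Let $L\ge1$ bound all values. Let $\Delta$ be the minimum of $1$ and all positive gaps $V(s)-Q(s,a)$.

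**Formalization.** A *site* $e$ is a leaf or a pair $(s,a)$ of the tree. Each site has a *tape*, whose $i$-th entry is the simulator's answer to the $i$-th call at that site. The entry is $(R_{e,i},S_{e,i})$ at a pair and $R_{e,i}$ at a leaf. Entries are i.i.d. along a tape, and different tapes are independent.

A *$B$-adversary* sees all tapes and replaces at most $B$ entries in total, using rewards in the allowed range and any possible successors. This includes adversaries that overwrite answers during the search.

The letters $c,K$ denote positive constants that may change from line to line. They may depend on the instance and the algorithm's parameters, but never on $n,\varepsilon,B$ or the realized tapes.

## 3 Stochastic Power-UCT

Let $T_{s,a}(t)$ be the number of plays of $a$ in the first $t$ visits to $s$. At a leaf, $\widehat V_t(s)$ is the average of the first $t$ playouts. At an internal node,
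$$\widehat V_t(s)=\Big(\sum_a\frac{T_{s,a}(t)}t\,\widehat Q_{T_{s,a}(t)}(s,a)^p\Big)^{1/p},\tag{1}$$
where unplayed actions are omitted. For a pair $e=(s,a)$,
$$k\,\widehat Q_k(e)=\sum_{i\le k}R_{e,i}+\gamma\sum_{s'}\sum_{j\le N_{s'}(k)}\widehat V_j(s'),\tag{2}$$
where $N_{s'}(k)$ counts the transitions to $s'$ among the first $k$ plays of $e$. This is the running average in Algorithm 1 of Dam et al. (2024).

A node of depth $h$ first plays each action once. Afterwards, on visit $t+1$, it plays an action that maximizes the index
$$\widehat Q_{T_{s,a}(t)}(s,a)+C\big(f_h(t)/T_{s,a}(t)\big)^{\zeta_h}.\tag{3}$$
Here $\zeta_h>0$, the function $f_h\ge1$ is nondecreasing, and ties follow a fixed order. Thus $\widehat V_t(s)$ and $\widehat Q_k(e)$ are defined for all $t,k\ge1$ as functions of the tapes in the corresponding subtree.

Stochastic-Power-UCT takes $f_h(t)=t^{\theta_h}$ with $0<\theta_h<1$, and we assume this everywhere except in Theorem 6. In the notation of Dam et al., $\theta_h=b_{h+1}/\alpha_{h+1}$ and $\zeta_h=\alpha_{h+1}/\beta_{h+1}$. We impose none of their other constraints. Put
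$$\bar\theta=\max_h\theta_h,\qquad \Theta=\theta_0\theta_1\cdots\theta_{H-1}.$$
The usual bonus has $\theta_h=\zeta_h=1/2$, so $\Theta=2^{-H}$. We omit the argument $s_0$ from $\widehat V_n(s_0)$ and $V(s_0)$.

## 4 Theoretical analysis

We first study one node whose payoffs are arbitrary sequences, and then apply the result along the tree. Probability enters only afterwards.

### 4.1 Non-stationary power mean multi-armed bandit

Consider at most $A$ arms with values $\mu_a\in[0,L]$ and deterministic estimates $(\widehat\mu_{a,k})_{k\ge1}$. Put $\mu_\star=\max_a\mu_a$ and $\Delta_a=\mu_\star-\mu_a$. Arms are played by rule (3) with parameters $f,\zeta$. Write $T_a(t)$ for the counts and $\widehat\mu_t(p)$ for the power mean (1).

**Assumption 1.** For each arm, $k\mapsto k\widehat\mu_{a,k}$ is nonnegative and nondecreasing.

By (2), this holds at every node of the tree.

**Definition 1.** Fix $\lambda\in(0,1/4]$. A function $\phi:\mathbb N\to[0,\infty)$ is an *envelope* if $\phi(k)/k^\lambda$ is nondecreasing.

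Envelopes are nondecreasing, are closed under sums, and satisfy
$$\sum_{j\le t}\frac{\phi(j)}j\le\frac{\phi(t)}{t^\lambda}\sum_{j\le t}j^{\lambda-1}\le\frac{\phi(t)}\lambda.\tag{4}$$

**Definition 2.** The bandit is *$(\eta,u)$-optimistic* if $u\ge A$ and, after every round $t\ge u$, the largest index is at least $\mu_\star-\eta$.

**Theorem 1.** *Under Assumption 1, the following hold for all $t\ge1$ and $\eta>0$. We write $m_t=u+1+(C/\eta)^{1/\zeta}f(t)$.*

(i) *If $\phi$ is an envelope and $k(\widehat\mu_{a,k}-\mu_a)\le\phi(k)$ for all $a,k$, then*
$$\sum_{j\le t}(\widehat\mu_j(p)-\mu_\star)_+\le2A\phi(t)/\lambda.$$

(ii) *Suppose some optimal arm has $\widehat\mu_{a,k}\ge\mu_\star-\eta$ for all $k\ge\tau$. If $u\ge A$ and $f(u)\ge(L/C)^{1/\zeta}\tau$, the bandit is $(\eta,u)$-optimistic.*

(iii) *If the bandit is $(\eta,u)$-optimistic, then $\widehat\mu_t(p)\ge\mu_\star-2\eta-ALm_t/t$.*

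(iv) *Suppose it is $(\eta,u)$-optimistic, every positive gap is at least $4\eta$, and $k|\widehat\mu_{a,k}-\mu_a|\le D$ for all $a$ and $k\le t$. Then*
$$t(\mu_\star-\widehat\mu_t(p))\le A(3D+Lm_t).$$

(v) *Let $L'\ge\mu_\star>0$, $D\ge0$ and $w_a=T_a(t)/t$. If $k(\widehat\mu_{a,k}-\mu_a)\le D$ for all $a$ and $k\le t$, then under any sampling rule*
$$\widehat\mu_t(p)-\mu_\star\le\Big(\frac{L'}{\mu_\star}\Big)^{p-1}\frac{AD}t-\frac1p\sum_aw_a\Delta_a+\sum_aw_a^{1/p}\big(\widehat\mu_{a,T_a(t)}-L'\big)_+ .$$

The proof is in Appendix B. Part (i) is linear in $\phi$, and parts (ii) and (iii) assume nothing about overestimation. These two features make heavy tails harmless.

### 4.2 Monte-Carlo Tree Search

Let $X_{e,i}=R_{e,i}+\gamma V(S_{e,i})$ at a pair and $X_{e,i}=R_{e,i}$ at a leaf. Let $Z_e(k)$ be the sum of the first $k$ of these variables, minus $kQ(e)$ at a pair and minus $kV(e)$ at a leaf. Then (2) becomes
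$$k\big(\widehat Q_k(e)-Q(e)\big)=Z_e(k)+\gamma\sum_{s'}\sum_{j\le N_{s'}(k)}\big(\widehat V_j(s')-V(s')\big).\tag{5}$$

We measure the noise by
$$W_n=\max_e\max_{k\le n}|Z_e(k)|\,(n/k)^\lambda,$$
$$\sigma(\eta)=\min\{j\ge1:\ Z_e(k)\ge-\eta k\text{ for all }e\text{ and all }k\ge j\}.$$
Define $W_n^+$ in the same way with $Z_e(k)_+$ in place of $|Z_e(k)|$. For a root action $a$, let $W^+_n(a)$ be its restriction to the site $(s_0,a)$ and the sites below it. As functions of $n$, all three are envelopes.

**Lemma 1.** *For uncorrupted tapes, the following hold.*

(i) *$W_n/n\to0$ almost surely, and for each $\eta>0$, $\mathbb P(\sigma(\eta)>x)\le Ke^{-cx}$.*

(ii) *If all rewards have a finite moment of order $q\in(1,2]$, then $\mathbb EW_n^q\le Kn$.*

(iii) *If rewards are bounded, then $\mathbb P(W_n>x)\le Ke^{-cx^2/n}$.*

The proof is in Appendix A. From now on, $\lambda=\theta_0(1-\theta_0)$ and $\eta=7^{-H}\Delta/4$.

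**Theorem 2 (Pathwise error bound).** *For all tapes with nonnegative rewards, all $n\ge1$ and every root action $a$,*
$$n\big(\widehat Q_n(s_0,a)-Q(s_0,a)\big)\le KW_n^+(a),\tag{6}$$
$$n\max\big\{V-\widehat V_n,\ Q(s_0,a)-\widehat Q_n(s_0,a)\big\}\le K\big(W_n+n^{\bar\theta}+\sigma(\eta)^{1/\Theta}\big).\tag{7}$$

*Proof.* Steps 1–3 are inductions from the leaves to the root. They hold for arbitrary $f_h$ and any $\lambda\in(0,1/4]$, with constants that do not depend on the $f_h$.

*Step 1: overestimation.* We claim that every node satisfies
$$\sum_{j\le t}(\widehat V_j(s)-V(s))_+\le KW_t^+.$$
At a leaf this follows from (4). Suppose it holds for the children of $s$. Since $N_{s'}(k)\le k$, identity (5) gives $k(\widehat Q_k(s,a)-Q(s,a))\le KW_k^+$. Theorem 1(i) then gives the claim at $s$.

The bound for a pair uses only that site and the sites below it, which proves (6). Its constant depends only on $A,M,H,\lambda$.

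*Step 2: optimism.* Put $\eta_h=7^{-h}\Delta/4$, so that $\eta_H=\eta$. Let $K_0\ge1$ be a large constant. Suppose that $\tau_H\ge\sigma(\eta)$ and that, for each $h<H$, the numbers $u_h,\tau_h$ satisfy
$$u_h\ge A,\quad f_h(u_h)\ge K_0\tau_{h+1},\quad \tau_h\ge\tau_{h+1},\quad t\ge K_0(u_h+f_h(t))\ \text{ for all }t\ge\tau_h.\tag{8}$$
We claim that each node of depth $h$ has $\widehat V_t(s)\ge V(s)-\eta_h$ for $t\ge\tau_h$, and is $(\Delta/4,u_h)$-optimistic if it is internal.

At a leaf this follows from the definition of $\sigma$. Suppose the claim holds at depth $h+1$. In (5), a term with $j<\tau_{h+1}$ is at least $-L$, and every other term is at least $-\eta_{h+1}$. Hence, for $k\ge\tau_H$,
$$k(\widehat Q_k(e)-Q(e))\ge-2\eta_{h+1}k-ML\tau_{h+1}.$$
So $\widehat Q_k(e)\ge Q(e)-3\eta_{h+1}$ whenever $k\ge ML\tau_{h+1}/\eta$.

If $K_0\ge(L/C)^{1/\zeta_h}ML/\eta$, Theorem 1(ii) shows that the node is $(3\eta_{h+1},u_h)$-optimistic, and $3\eta_{h+1}\le\Delta/4$. Theorem 1(iii) then gives
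$$\widehat V_t(s)\ge V(s)-6\eta_{h+1}-K(u_h+f_h(t))/t,$$
with $K$ independent of $K_0$. For $t\ge\tau_h$, the subtracted fraction is at most $K/K_0$, which is at most $\eta_{h+1}$ once $K_0$ is large. Since $7\eta_{h+1}=\eta_h$, the claim follows.

*Step 3: underestimation.* Let $\psi$ be an envelope with $\psi(t)\ge u_h+f_h(t)$ for all $t$ and all $1\le h<H$. We claim that every node other than the root satisfies
$$t(V(s)-\widehat V_t(s))\le K(W_t+\psi(t)).$$
This is clear at leaves. If it holds for the children of $s$, then (4), (5) and Step 1 give
$$k|\widehat Q_k(s,a)-Q(s,a)|\le K(W_k+\psi(k)).$$
By Step 2, Theorem 1(iv) applies with tolerance $\Delta/4$, and it proves the claim at $s$. The same argument at the root gives
$$n\max\big\{V-\widehat V_n,\ Q(s_0,a)-\widehat Q_n(s_0,a)\big\}\le K\big(W_n+\psi(n)+u_0+f_0(n)\big).\tag{9}$$

*Step 4: polynomial bonuses.* Write $\sigma=\sigma(\eta)$, which we may assume finite. Conditions (8) hold with
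$$\tau_H=\sigma,\qquad u_h=A+(K_0\tau_{h+1})^{1/\theta_h},\qquad \tau_h=2K_0u_h+(2K_0)^{1/(1-\theta_h)}.$$
Then $u_h\le K\sigma^{1/(\theta_h\cdots\theta_{H-1})}$. In particular $u_0\le K\sigma^{1/\Theta}$, and $u_h\le K\sigma^{\theta_0/\Theta}$ for $h\ge1$.

Since $\lambda\le\bar\theta$, we may take $\psi(t)=K\sigma^{\theta_0/\Theta}t^\lambda+t^{\bar\theta}$. The weighted AM–GM inequality gives, for $x\ge0$,
$$x^{\theta_0}n^\lambda=x^{\theta_0}(n^{\theta_0})^{1-\theta_0}\le x+n^{\theta_0}.\tag{10}$$
Taking $x=\sigma^{1/\Theta}$ turns (9) into (7). ∎

**Theorem 3 (Convergence of Expected Payoff).** *If the rewards have finite means, then $\widehat V_n\to V$ almost surely. If they have finite moments of order $q\in(1,2]$, then*
$$\mathbb E|\widehat V_n-V|\le K\big(n^{-(1-1/q)}+n^{-(1-\bar\theta)}+n^{-\kappa}\big),\qquad \kappa=\theta_0(q-1)+\frac{1-\theta_0}p .$$
*In particular, with the usual bonus and finite variances, for every $p\in[1,\infty)$ and $C>0$,*
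$$\big|\mathbb E\widehat V_n-V\big|\le\mathbb E|\widehat V_n-V|=O(n^{-1/2}).$$

*Proof.* By (7) and Lemma 1(i), $(V-\widehat V_n)_+\to0$ almost surely. All moments of $\sigma(\eta)$ are finite, so Lemma 1(ii) gives
$$\mathbb E(V-\widehat V_n)_+\le K(n^{1/q-1}+n^{\bar\theta-1}).$$

For the other sign, write $T_a$ for the root counts. By (6) and Theorem 1(v) with $L'=V+1$,
$$\widehat V_n-V\le\frac{KW_n}n+\sum_aD_a,\qquad D_a=\Big(\frac{T_a(n)}n\Big)^{1/p}\big(\widehat Q_{T_a(n)}(s_0,a)-V-1\big)_+ .$$
Put $Y_{a,k}=KW_k^+(a)/k$, with the constant of (6). Then $\widehat Q_k(s_0,a)-V\le Y_{a,k}$. Almost surely $Y_{a,k}>1$ for only finitely many $k$, so $D_a=O(n^{-1/p})$. This proves almost sure convergence.

It remains to bound $\mathbb ED_a$. Lemma 1(ii) gives
$$\mathbb E\max_{x\le k<2x}Y_{a,k}^q\le Kx^{1-q}\qquad(x=1,2,4,\dots).\tag{11}$$
Summing over $x$ shows that $\mathbb E\sup_kY_{a,k}^q<\infty$. Since $(y-1)_+\le y^q$ for $y\ge0$, the expectation $\mathbb ED_a$ is bounded, and we may assume $n\ge2A$.

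Let $b$ be a most played root action, and suppose $W_n^+(b)\le n$. The last play of $b$ occurs in a round $j+1\le n$ with $j\ge T_b(j)\ge n/(2A)\ge1$. So $b$ was chosen by its index, and by (6) that index was at most a constant.

Every index is at least its bonus. Hence $C(j^{\theta_0}/T_a(j))^{\zeta_0}\le K$ for all $a$, and so $T_a(n)\ge c_1n^{\theta_0}$ for a constant $c_1\in(0,1/A]$.

Therefore, if $T_a(n)<c_1n^{\theta_0}$, then $a$ is not a most played action and $W_n^+(b)>n$ for some $b\ne a$. It follows that
$$D_a\le\max_{c_1n^{\theta_0}\le k\le n}(k/n)^{1/p}\,Y_{a,k}^q+\sup_kY_{a,k}^q\sum_{b\ne a}\mathbf 1\{W_n^+(b)>n\}.$$
The two factors of the second term depend on disjoint sets of tapes. By independence and Markov's inequality, that term has expectation at most $Kn^{1-q}$.

By (11), the first term has expectation at most $K\sum_x(x/n)^{1/p}x^{1-q}$, where $x$ ranges over the powers of two in $(c_1n^{\theta_0}/2,\,n]$. If $1/p<q-1$, the sum is geometric and at most $Kn^{-\kappa}$. Otherwise each summand is at most $n^{1-q}$, and $n^{1-q}\log n=O(n^{1/q-1})$. ∎

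**Remark 1 (Infinite variance).** The choice $\theta_h=1/q$ gives the rate $n^{-(1-1/q)}$ for every $p$. For $p\le5$, the usual bonus gives this rate for every $q\in(1,2]$, without knowing $q$. Indeed, when $\theta_0=1/2$, the condition $\kappa\ge1-1/q$ reads $1/p\ge3-q-2/q$. The right side is at most $3-2\sqrt2<1/5$.

**Remark 2 (Necessity).** With $H=1$, one action and a zero leaf, $\widehat V_n$ is a sample mean. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum\xi_i|\ge c\,\mathbb E(\sum\xi_i^2)^{1/2}$ for independent centered variables $\xi_i$.

If the variance is infinite, then $n^{-1}\sum\xi_i^2\to\infty$ almost surely, and Fatou's lemma gives $\sqrt n\,\mathbb E|\widehat V_n-V|\to\infty$. For Pareto rewards of index $q'\in(q,2)$, the same inequality gives an error of at least $c\,\mathbb E\max_i|\xi_i|/n\ge cn^{1/q'-1}$. So neither the variance condition nor the exponent $1-1/q$ can be improved for the mean absolute error.

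**Theorem 4 (Concentration and corruption).** *Suppose that rewards lie in $[0,R_{\max}]$.*

(i) *For all $\varepsilon>0$, $\ \mathbb P(\widehat V_n-V>\varepsilon)\le Ke^{-cn\varepsilon^2}$.*

(ii) *For all $\varepsilon\ge Kn^{\bar\theta-1}$,*
$$\mathbb P(V-\widehat V_n>\varepsilon)\le K\exp\big(-c\min\{n\varepsilon^2,(n\varepsilon)^\Theta\}\big).$$

(iii) *Against every $B$-adversary,*
$$\mathbb E|\widehat V_n-V|\le K\big(n^{-1/2}+n^{\bar\theta-1}+B^{1/\Theta}/n\big).$$

*The same bounds hold for $\widehat Q_n(s_0,a)$ around $Q(s_0,a)$.*

*Proof.* All estimates and all $X_{e,i}$ lie in $[0,L']$ with $L'=(H+1)R_{\max}$. So (6) and Theorem 1(v) give, on every tape,
$$n(\widehat V_n-V)\le KW_n^+.\tag{12}$$
Part (i) follows from Lemma 1(iii).

For $\varepsilon$ as in (ii), inequality (7) shows that $V-\widehat V_n>\varepsilon$ forces $W_n>cn\varepsilon$ or $\sigma(\eta)>c(n\varepsilon)^\Theta$. Lemma 1 bounds both probabilities.

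For (iii), mark the quantities of the corrupted tapes with a tilde. Each $Z_e(k)$ changes by at most $L'B$, so
$$\widetilde W_n\le W_n+L'Bn^\lambda,\qquad\widetilde\sigma(\eta)\le\sigma(\eta/2)+2L'B/\eta+1.\tag{13}$$
By (10), $Bn^\lambda\le B^{1/\theta_0}+n^{\theta_0}\le B^{1/\Theta}+n^{\bar\theta}$. Apply (7) and (12) to the corrupted tapes and take expectations using Lemma 1.

For the Q-values, use (6) in place of (12). ∎

**Remark 3.** With the usual bonus, the restriction on $\varepsilon$ in (ii) can be absorbed into the prefactor. Theorem 4 then gives $\mathbb P(|\widehat V_n-V|>\varepsilon)\le K_\beta n^{-\beta/2}\varepsilon^{-\beta}$ for every $\beta>0$. This contains the polynomial concentration of Dam et al. (2024) for that bonus. Each subtree runs the same algorithm, so the results also apply at every internal node of positive value.

**Remark 4.** Replacing the inner sum of (2) by $N_{s'}(k)\widehat V_{N_{s'}(k)}(s')$ and taking $p=1$ gives the plain average of returns used by Shah et al. (2022). All our results hold for this backup too. Assumption 1 and the inequality in Step 2 remain true, and Theorem 1(i) is replaced by the immediate bound $t(\widehat\mu_t(1)-\mu_\star)\le A\phi(t)$. For $p>1$ we make no claim about this modified update, which appears in Lemma 1 of Dam et al. but not in their algorithm.

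## 5 Lower bounds and a budget-aware bonus

We use the standard change of measure argument of Lai and Robbins (1985). Data processing gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(E)\log(1/\mathbb P(E))-\log2$ for every event $E$. Hence
$$\mathbb P'(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14e^{-2\mathrm{KL}(\mathbb P'\|\mathbb P)}.\tag{14}$$

**Synthetic tree.** Take a chain of nodes $s_0,\dots,s_H$ and put $x_h=(H-h)/(2H)$. At $s_h$ with $h<H$ there are two actions. *Continue* pays $0$ and leads to $s_{h+1}$. *Exit* pays $\gamma^{H-h}x_h$, and all later rewards are zero. The playout at $s_H$ is Bernoulli with mean $3/4$.

Continuing is the unique optimal action at each $s_h$, and $V=\frac34\gamma^H$. The instance has bounded rewards and unique optimal actions, as Dam et al. assume.

**Theorem 5.** *On this tree, for any parameters of Stochastic-Power-UCT, there are $c,K,\varepsilon_0>0$ such that the following hold.*

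(i) *For $n^{-1/2}\le\varepsilon\le\varepsilon_0$,*
$$\mathbb P(V-\widehat V_n>\varepsilon)\ge c\exp\big(-K\min\{n\varepsilon^2,(n\varepsilon)^\Theta\}\big).$$

(ii) *For all $n\ge K$ and every integer $B\ge0$, some $B$-adversary forces*
$$\mathbb E|\widehat V_n-V|\ge c\min\{1,\ n^{-1/2}+B^{1/\Theta}/n\}.$$

*Proof.* First suppose that all playouts at $s_H$ are zero. By induction from the leaf, every estimate $\widehat V_j(s_h)$ is at most $\gamma^{H-h}x_h$. At $s_h$, the estimate of *continue* is therefore below that of *exit* by at least $d=\gamma^H/(2H)$.

After $j$ visits and $k\ge1$ plays, *continue* can be chosen only if $C(j^{\theta_h}/k)^{\zeta_h}\ge d$. So it is played at most $Kj^{\theta_h}$ times in $j$ visits. Composing these bounds, the first $t$ trajectories read at most $K_1t^\Theta$ playouts at $s_H$. They exit at the root at least $t-Kt^{\theta_0}\ge t/2-K$ times.

The same $t$ trajectories occur on any tape that starts with $m=\lceil K_1t^\Theta\rceil$ zeros. On such a tape, (6) and Theorem 1(v) with $L'=1$ give, for $n\ge t$,
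$$n(\widehat V_n-V)\le K(W_n^++1)-ct.\tag{15}$$
Replacing playouts by zeros cannot increase $W_n^+$. So $\mathbb EW_n^+\le K\sqrt n$ remains true after such a replacement.

*Proof of (i).* Take $t=\lceil K_2n\varepsilon\rceil$ with $K_2$ large. Then $t\le n$ if $\varepsilon_0$ is small. The first $m$ playouts vanish with probability $4^{-m}$. Given this event, Markov's inequality shows that $W_n^+\le K\sqrt n\le Kn\varepsilon$ with probability at least $1/2$. In that case (15) gives $V-\widehat V_n>\varepsilon$. Hence
$$\mathbb P(V-\widehat V_n>\varepsilon)\ge\tfrac12\,4^{-m}\ge ce^{-K(n\varepsilon)^\Theta}.$$

Next let $\mathbb P'$ be the law under which playouts have mean $3/4-\xi$, where $0<\xi\le1/8$. The root value becomes $V-\gamma^H\xi$. The constants in (12) and Lemma 1(ii) are uniform in $\xi$, so
$$\mathbb P'\big(\widehat V_n\le V-\gamma^H\xi+K_3n^{-1/2}\big)\ge\tfrac12 .$$
Choose $\xi=\gamma^{-H}(K_3+2)\varepsilon$, which is at most $1/8$ if $\varepsilon_0$ is small. Then $\mathbb P'(V-\widehat V_n>\varepsilon)\ge1/2$.

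This event depends only on the first $n$ playouts, whose two laws have divergence at most $16n\xi^2/3$. By (14), its probability under $\mathbb P$ is at least $ce^{-Kn\varepsilon^2}$. The larger of the two lower bounds is (i).

*Proof of (ii).* Let $t=\min\{n,\lfloor(B/K_1)^{1/\Theta}\rfloor\}$, and set the first $B$ playouts to zero. By (15),
$$\mathbb E(V-\widehat V_n)\ge(ct-K\sqrt n)/n.$$
This proves (ii) when $t\ge K_4\sqrt n$ for a large constant $K_4$. Otherwise the claimed bound is of order $n^{-1/2}$. It then follows, without any corruption, from (i) at $\varepsilon=n^{-1/2}$. ∎

The exponent $\Theta$ is small because each node sets its exploration from its own visit count. Using the total budget removes this effect.

**Theorem 6.**

(i) *Fix $\delta\in(0,1/4]$. For a budget of $n$ trajectories, use (3) with the constant functions $f_h\equiv n^{1/2-\delta h/H}$. If rewards are bounded, then against every $B$-adversary with $B\le n^{1/2-\delta}$ and for all $\varepsilon>0$,*
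$$\mathbb P(|\widehat V_n-V|>\varepsilon)\le Ke^{-cn\varepsilon^2}+Ke^{-cn^{1/2-\delta}}.$$
*In particular, $\mathbb E|\widehat V_n-V|=O(n^{-1/2})$.*

(ii) *Let $H=1$ with zero leaves. Action 1 pays $1/2$ and action 2 pays a Bernoulli reward of mean $x$. Consider any sampling rule, possibly randomized and dependent on $n$, that reports the power mean (1). If its bias is $O(n^{-1/2})$ when $x=1/4$, then when $x=3/4$ and $n$ is large,*
$$\mathbb P(V-\widehat V_n>1/8)\ge\tfrac14e^{-K\sqrt n}.$$

*Proof.* (i) The error is bounded, so we may assume that $n$ is large. Take $\lambda=\delta/H$, and extend the formula for $f_h$ to $h=H$. We work on the event $\sigma(\eta/2)\le f_H$, whose complement has probability at most $Ke^{-cn^{1/2-\delta}}$.

On this event, (13) gives $\widetilde\sigma(\eta)\le Kf_H=:\tau_H$ and $\widetilde W_n\le W_n+L'\sqrt n$. For $h<H$, put $u_h=A$ and $\tau_h=K_0(A+f_h)$. Since $f_h/f_{h+1}=n^\lambda\to\infty$, conditions (8) hold for large $n$.

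Take $\psi(t)=(A+f_1)t^\lambda$, so that $\psi(n)\le(A+1)\sqrt n$. Inequalities (9) and (12) hold for arbitrary $f_h$, and they give
$$n|\widehat V_n-V|\le K(W_n+\sqrt n).$$
Lemma 1(iii) completes the proof.

(ii) Let $\mathbb P'$ be the law of the run when $x=1/4$. Theorem 1(v) with $L'=1$ gives
$$\widehat V_n-\tfrac12\le KW_n^+/n-T_2(n)/(4pn).$$
Hence $\mathbb P'(\widehat V_n<5/8)\ge1/2$ for large $n$, and the assumption on the bias forces $\mathbb E'T_2(n)\le K\sqrt n$.

By the chain rule, the divergence of $\mathbb P'$ from the law of the run at $x=3/4$ equals $\mathbb E'T_2(n)\cdot\frac12\log3$. Apply (14). ∎

## 6 Conclusion

Stochastic-Power-UCT attains the mean absolute error $O(n^{-1/2})$ under the same moment condition as a sample mean, at every fixed depth and for every finite power. Depth appears instead in the exponent $\Theta$, which determines the worst-case tail and the worst-case cost of corruption. A budget-aware bonus brings the tail exponent arbitrarily close to its optimal value $1/2$.

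Our constants depend on the gaps and can grow very quickly with $H$. We do not know whether the term $n^{-\kappa}$ in Theorem 3 is needed when $q<2$ and $p$ is large. We also leave open whether the bias alone can remain $O(n^{-1/2})$ in general under a weaker moment condition.

## Appendix A. Supporting Lemma

*Proof of Lemma 1.* There are finitely many sites, so it suffices to treat one. Let $X\ge0$ be its variable, with mean $\mu$.

(i) We have
$$W_n/n=\max_{k\le n}\frac{|Z(k)|}k\Big(\frac kn\Big)^{1-\lambda},$$
which tends to zero by the strong law of large numbers.

By dominated convergence, $(1-\mathbb Ee^{-\xi X})/\xi\to\mu$ as $\xi\downarrow0$. So $\varrho=e^{\xi(\mu-\eta)}\mathbb Ee^{-\xi X}<1$ for some $\xi>0$. Chernoff's bound gives $\mathbb P(Z(k)<-\eta k)\le\varrho^k$. Summing over $k\ge\lfloor x\rfloor$ gives the tail bound for $\sigma(\eta)$.

(ii) Put $Z^*(x)=\max_{k\le x}|Z(k)|$. Splitting $\{1,\dots,n\}$ into dyadic blocks gives
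$$W_n\le\max_{0\le\ell\le\log_2n}2^{(\ell+1)\lambda}Z^*(n2^{-\ell}).$$
The inequality of von Bahr and Esseen (1965) states that $\mathbb E|Z(k)|^q\le2k\,\mathbb E|X-\mu|^q$. Together with Doob's inequality, it gives $\mathbb EZ^*(x)^q\le Kx$. Since $\lambda q\le1/2$,
$$\mathbb EW_n^q\le Kn\sum_{\ell\ge0}2^{-\ell(1-\lambda q)}\le Kn.$$

(iii) If $X\in[0,L']$, the maximal inequality of Hoeffding (1963) states that $\mathbb P(Z^*(x)>y)\le2\exp(-2y^2/(xL'^2))$. With the same blocks,
$$\mathbb P(W_n>y)\le2\sum_{\ell\ge0}\exp\big(-c\,2^{\ell(1-2\lambda)}y^2/n\big).$$
Since $1-2\lambda\ge1/2$, this is at most $Ke^{-cy^2/n}$ when $y^2\ge n$. For smaller $y$ the claim holds after enlarging $K$. ∎

## Appendix B. Convergence in non-stationary multi-armed bandits

*Proof of Theorem 1.* We use the fact that a power mean with $p\ge1$ lies between the weighted average and the maximum of its arguments.

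**(i)** Let $g(k)=\phi(t)t^{-\lambda}k^{\lambda-1}$. This function is nonincreasing, and $\widehat\mu_{a,k}-\mu_\star\le g(k)$ for all $a$ and $k\le t$.

After a round $j$ at which some arm is still unplayed, every played arm has count one, so $\widehat\mu_j(p)-\mu_\star\le g(1)$. There are fewer than $A$ such rounds.

For any other $j\le t$, let $b$ be an arm with the largest current estimate, and let $a_j$ be the arm selected in round $j+1$. Then $T_{a_j}(j)\le T_b(j)$. Otherwise $b$ would have an estimate at least as large and a strictly larger bonus, and $a_j$ would not be selected. Hence
$$\widehat\mu_j(p)-\mu_\star\le\widehat\mu_{b,T_b(j)}-\mu_\star\le g(T_b(j))\le g(T_{a_j}(j)).$$
The pairs $(a_j,T_{a_j}(j))$ are distinct for distinct $j$, because playing an arm increases its count. The total is therefore at most
$$Ag(1)+A\sum_{k\le t}g(k)\le2A\phi(t)/\lambda.$$

**(ii)** Let $t\ge u$, and let $k$ be the count of the given optimal arm. If $k\ge\tau$, its estimate is at least $\mu_\star-\eta$. If $k<\tau$, its estimate is nonnegative and its bonus is at least $C(f(u)/\tau)^\zeta\ge L\ge\mu_\star$. In both cases its index is at least $\mu_\star-\eta$.

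**(iii)** Write $T_a=T_a(t)$. We first show that
$$T_a>m_t\quad\Longrightarrow\quad\widehat\mu_{a,T_a-1}\ge\mu_\star-2\eta.\tag{16}$$
The last play of $a$ occurs in a round $j+1\le t$ with $j\ge T_a-1\ge u$. At that moment $a$ has the largest index, which is at least $\mu_\star-\eta$. Its bonus is at most $C(f(t)/(T_a-1))^\zeta\le\eta$. This proves (16).

Next, every arm satisfies
$$T_a\widehat\mu_{a,T_a}\ge T_a(\mu_\star-2\eta)-Lm_t.$$
If $T_a\le m_t$, the right side is nonpositive. Otherwise, Assumption 1 and (16) give $T_a\widehat\mu_{a,T_a}\ge(T_a-1)(\mu_\star-2\eta)$, which suffices because $\mu_\star\le L$ and $m_t\ge1$. Summing over the arms and dividing by $t$ proves (iii).

**(iv)** Let $a$ be a suboptimal arm with $T_a>m_t$. By (16),
$$\widehat\mu_{a,T_a-1}-\mu_a\ge\Delta_a-2\eta\ge\Delta_a/2,$$
so $(T_a-1)\Delta_a\le2D$. Thus every arm satisfies $T_a\Delta_a\le2D+Lm_t$, and
$$t(\mu_\star-\widehat\mu_t(p))\le\sum_aT_a(\mu_\star-\widehat\mu_{a,T_a})\le\sum_a(T_a\Delta_a+D)\le A(3D+Lm_t).$$

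**(v)** Put $y_a=\min\{\widehat\mu_{a,T_a},L'\}$. By Minkowski's inequality,
$$\widehat\mu_t(p)\le\Big(\sum_aw_ay_a^p\Big)^{1/p}+\sum_aw_a^{1/p}(\widehat\mu_{a,T_a}-L')_+ .$$
By concavity of $z\mapsto z^{1/p}$,
$$\Big(\sum_aw_ay_a^p\Big)^{1/p}-\mu_\star\le\frac1{p\mu_\star^{p-1}}\sum_aw_a(y_a^p-\mu_\star^p).$$
Finally, we have
$$y_a^p-\mu_a^p\le p(L')^{p-1}(y_a-\mu_a)_+,\qquad \mu_\star^p-\mu_a^p\ge\mu_\star^{p-1}\Delta_a,\qquad w_a(y_a-\mu_a)_+\le D/t.$$
Substituting these three bounds gives (v). ∎
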